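\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,array}
\usepackage[margin=1in]{geometry}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\Ot}{\widetilde O}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}
\DeclareMathOperator{\res}{res}

\title{An $\widetilde O(n^{3/2})$ Algorithm for Single-Item Lot Sizing with Setup Costs and a One-Breakpoint All-Units Discount:\\ Near-Linear Cases and a Matching Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study single-item lot sizing over $n$ periods with setup costs, linear holding costs, no backlogging, and an all-units discount at one stationary breakpoint. The published near-linear algorithms exclude setup costs, and the published bounds for time-varying setup costs are at least cubic. We give a deterministic algorithm that uses $\Ot(n^{3/2})$ arithmetic operations for arbitrary prices, setup costs and inventory bounds. The bound improves to $\Ot(n)$ when prices are non-increasing or, more generally, non-speculative. It improves to $\Ot(n\log U)$ for arbitrary prices when there are no inventory bounds and the data are integers of magnitude at most $U$. We also show that an $O(n^\gamma)$ algorithm for the general problem finds a minimum-weight triangle in an $m$-vertex graph in $O(m^{2\gamma})$ time, so any exponent below $3/2$ gives a subcubic triangle algorithm. The reduction needs only polynomially bounded integers if the edge weights are such integers and inventory bounds are allowed. For real data it needs no inventory bounds.
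\end{abstract}

\section{Introduction}
Under an all-units discount, every unit of an order becomes cheaper once the order reaches a breakpoint $Q$. A buyer who also pays a setup cost for each order has two separate reasons to buy ahead of demand, and must weigh both against holding costs and storage space.

Fast algorithms are known for each reason separately. With setup costs alone and unlimited storage, an optimal plan takes $O(n\log n)$ time \cite{AP,FT,WHK}. With the discount alone, Papadopoulos obtained $O(n\log n)$ time for non-increasing prices with inventory bounds \cite{source}, improving on Down et al.\ \cite{Down}, and later for arbitrary prices without inventory bounds \cite{uncap}. The model with both goes back to Federgruen and Lee \cite{FL}, whose algorithm is cubic. To our knowledge, no smaller exponent has been published for time-varying setup costs (Table~\ref{tab:summary}).

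We ask whether near-linear time survives when the two are combined. It does for non-increasing prices, which covers the models of both \cite{FL} and \cite{source}. For arbitrary prices we reach the exponent $3/2$, and we show that each further improvement carries over to the minimum-weight triangle problem.

\subsection{Problem Analogy}
In the gas station language of \cite{source}, periods are stations along a road, demands are distances, and inventory is fuel. Our method records \emph{where on the road} each purchase is burned.
\begin{itemize}
\item Fuel from a station can be burned only on a certain stretch of road, its window. The window starts at the station and ends where the tank limits dictate.
\item A plan paves the road with tiles, one per purchase, each inside the window of its station.
\item Wind the road around a cylinder of circumference $Q$. A purchase of exactly $Q$ units advances one turn and keeps the angle. The bulk update of \cite{source} applies this step to many states at once, and it is our starting point.
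\end{itemize}

\subsection{A brief description of the result}
Throughout, $\Ot$ hides a fixed power of $\log n$. For the model of Section~\ref{sec:model}, with arbitrary nonnegative setup costs, Theorem~\ref{thm:time} gives an optimal plan in
\begin{enumerate}
\item $\Ot(n^{3/2})$ operations for arbitrary prices and inventory bounds;
\item $\Ot(n)$ operations for non-speculative prices and arbitrary inventory bounds;
\item $\Ot(n\log U)$ operations for arbitrary prices, no inventory bounds, and integer data at most $U$.
\end{enumerate}
Theorem~\ref{thm:lower} encodes a minimum-weight triangle instance on $m$ vertices in $O(m^2)$ periods. A near-linear algorithm for the general problem would therefore find such a triangle in time nearly linear in the size of the weight matrix. The same would follow from a near-linear algorithm for real data without inventory bounds, which explains the factor $\log U$ in the third bound. These are reductions. We do not claim an unconditional lower bound or a converse.

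For the first bound, we split the periods into $O(\sqrt n)$ batches. Within a batch the states move around the cylinder in $O(\sqrt n)$ rigid groups. For the other two, we confine the relevant prices on each turn to intervals that seldom overlap, and deduce that only a near-linear number of states must be examined.

\begin{table}[ht]
\centering\footnotesize
\renewcommand{\arraystretch}{1.2}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{|l|l|l|l|l|}
\hline
\textbf{Reference}&\textbf{Setup costs}&\textbf{Prices}&\textbf{Inventory bounds}&\textbf{Time}\\\hline
Down et al.\ \cite{Down}&none&non-increasing&yes&$O(n^2)$\\
Papadopoulos \cite{source}&none&non-increasing&arbitrary&$O(n\log n)$\\
Papadopoulos \cite{uncap}&none&arbitrary&none&$O(n\log n)$\\
Papadopoulos \cite{crit}&none&arbitrary&arbitrary&$O(n^3)$\\\hline
Federgruen and Lee \cite{FL,XL}&non-increasing&non-increasing&none&$O(n^3)$\\
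Li et al.\ \cite{LOH}&stationary&stationary&none&$O(n^2)$\\
Ou \cite{Ou}&arbitrary&arbitrary&none&$O(n^3\log n)$\\
Papadopoulos \cite{pl}&arbitrary&arbitrary&none&$O(n^3)$\\
Papadopoulos \cite{monge}&arbitrary&arbitrary&$O(1)$ distinct values&$\Ot(n^3)$\\\hline
This paper&arbitrary&non-speculative&arbitrary&$\Ot(n)$\\
This paper (integer data)&arbitrary&arbitrary&none&$\Ot(n\log U)$\\
This paper&arbitrary&arbitrary&arbitrary&$\Ot(n^{3/2})$\\\hline
\end{tabular}
\caption{Bounds for one breakpoint. The algorithms of \cite{Ou,pl,monge} also handle more general cost functions.}
\label{tab:summary}
\end{table}

Several ingredients are borrowed. Reading inventory bounds as windows is due to Wolsey \cite{Wolsey} and to van den Heuvel and Wagelmans \cite{HW}. Decomposing a plan into blocks with one free order is classical \cite{FK,Love,Swo}. Our outer recursion is the standard reduction of a dynamic program to static subproblems \cite{KPS}. We use matrix searching for concave costs \cite{SMAWK,GG}, as does \cite{monge}. The search tree of Section~\ref{sec:sweep} adapts the hull tree of Overmars and van Leeuwen \cite{OvL}, and its analysis resembles that of kinetic tournaments \cite{BGH}. Our reductions are in the spirit of the grid encoding of matrix products by Abboud and Dahlgaard \cite{AD}.

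\section{Organization of the Paper}
Section~\ref{sec:model} states the problem and Section~\ref{sec:prelim} sets up the geometry. Section~\ref{sec:lemmas} proves the structural lemmas. Section~\ref{sec:alg} gives the algorithm with its correctness proof and running time. Section~\ref{sec:lower} contains the two reductions, and Section~\ref{sec:concl} closes with open questions. The Appendix implements three auxiliary procedures.

\section{Problem Definition}\label{sec:model}
We are given a breakpoint $Q>0$ and, for each period $t=1,\dots,n$:
\begin{itemize}
\item a demand $d_t\ge0$ and an inventory bound $B_t\in[0,\infty]$;
\item a setup cost $f_t\ge0$ and a unit holding cost $h_t\ge0$;
\item a regular and a discounted unit price, $p_{1,t}\ge p_{2,t}\ge0$.
\end{itemize}
The problem is
\[
\begin{aligned}
\min\quad&\sum_{t=1}^n\big(c_t(x_t)+h_tI_t\big)\\
\text{s.t.}\quad&I_t=I_{t-1}+x_t-d_t,\quad 0\le I_t\le B_t,\quad x_t\ge0\qquad(t=1,\dots,n),\\
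&I_0=I_n=0,
\end{aligned}
\]
where
\[
c_t(x)=\begin{cases}0,&x=0,\\ f_t+p_{1,t}x,&0<x<Q,\\ f_t+p_{2,t}x,&x\ge Q.\end{cases}
\]
The plan $x_t=d_t$ is feasible. An optimum exists because the feasible set is compact and each $c_t$ is lower semicontinuous. Prices are \emph{non-speculative} if $p_{k,t}+h_t\ge p_{k,t+1}$ for $k=1,2$ and all $t<n$.

A tank capacity $B(t)\ge d_t$ imposed right after ordering, as in \cite{source}, is the case $B_t=B(t)-d_t$. If the final inventory is free, some optimal plan has $I_n\le Q$, since otherwise the last order can be reduced or cancelled. That variant is handled by appending a period with demand $Q$ and zero costs (compare \cite{crit}).

Adding $h_t+\dots+h_n$ to both prices of period $t$ and deleting the holding costs changes the objective by a constant. \emph{We therefore assume $h_t=0$ from now on.} Non-speculative prices then become non-increasing. We write $\OPT$ for the optimal value.

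We count arithmetic operations and comparisons on real numbers. The only rounding we need is $\lfloor a/Q\rfloor$ for the at most $2n$ anchors $a$ defined below, and we treat these quotients as part of the input.

\section{Preliminary Definitions}\label{sec:prelim}
Let $D_t=d_1+\dots+d_t$ and $D=D_n$. We may assume $D>0$.

\begin{definition}[Windows, offers and anchors]
The \emph{window} of period $t$ is $[\alpha_t,\beta_t]$, where
\[
\alpha_t=D_{t-1},\qquad \beta_t=\min\Big\{D,\ \min_{s\ge t}(D_s+B_s)\Big\}.
\]
Both sequences are non-decreasing. Period $t$ makes two \emph{offers}: a regular one with minimum size $0$ and price $p_{1,t}$, and a discounted one with minimum size $Q$ and price $p_{2,t}$. For an offer $j$ we write $\ell_j$ for its minimum size, $p_j$ for its price, and $f_j,\alpha_j,\beta_j$ for the data of its period. The \emph{anchors} are the distinct endpoints of windows. They include $0$ and $D$.
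\end{definition}

\begin{definition}[Tiles]
A \emph{tile} is an interval $[X,X']$ of positive length together with an offer $j$ such that
\begin{equation}\label{eq:adm}
\alpha_j\le X\quad\text{and}\quad X+\ell_j\le X'\le\beta_j .
\end{equation}
It costs $f_j+p_j(X'-X)$. A \emph{tiling} is a finite sequence of tiles placed end to end from $0$ to $D$, and their endpoints are its \emph{cut points}. Offers may be used repeatedly and in any order. A tiling is \emph{chronological} if its periods are non-decreasing from left to right.
\end{definition}

\begin{definition}[Chains]
Let $M=1+\sum_tc_t(d_t)$, so that $M>\OPT$. Let $W(Z)$ be the least cost of a tile $[Z,Z+Q]$, or $M$ if there is no such tile. For an integer $k\ge0$, the \emph{chain} from $X$ to $X+kQ$ consists of $k$ steps of length $Q$ and costs
\[
C(X,X+kQ)=\sum_{i=0}^{k-1}W(X+iQ).
\]
We write $u\up\alpha$ for the first of $u,u+Q,u+2Q,\dots$ that is at least $\alpha$, and $v\dn\beta$ for the first of $v,v-Q,v-2Q,\dots$ that is at most $\beta$.
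\end{definition}

\begin{definition}[Moves]
A \emph{move} from $u$ to $v$ consists of a chain from $u$ to some $X$, an interval $[X,X']$ with an offer $j$ satisfying \eqref{eq:adm}, and a chain from $X'$ to $v$. The middle interval is the \emph{pivot}, and it may have length zero if $\ell_j=0$. The move costs $C(u,X)+f_j+p_j(X'-X)+C(X',v)$.
\end{definition}

\begin{definition}[Rounds, arcs and cells]
\emph{Round} $i$ is the interval $[iQ,(i+1)Q)$. A point $X$ of round $i$ has \emph{residue} $\res X=X-iQ$. Given a set of marked anchors, their residues and $0$ partition $[0,Q)$ into \emph{arcs}: these points themselves, and the open intervals between them. A \emph{cell} is the translate of an arc by a multiple of $Q$.
\end{definition}

Two points of one cell compare in the same way with $a+kQ$, for every marked anchor $a$ and integer $k$.

\section{Key Properties and Lemmas}\label{sec:lemmas}

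\begin{observation}\label{obs:W}
If $Z<\tilde Z$ and neither $[Z,\tilde Z]$ nor $[Z+Q,\tilde Z+Q]$ contains an anchor, then $W(Z)=W(\tilde Z)$. Indeed, the same windows contain $[Z,Z+Q]$ and $[\tilde Z,\tilde Z+Q]$.
\end{observation}

\begin{lemma}\label{lem:tiling}
The least cost of a tiling is $\OPT$, and a chronological tiling attains it. Given any tiling, ordering in each period the total length of its tiles is a feasible plan of no greater cost.
\end{lemma}
\begin{proof}
Write $Y_t=x_1+\dots+x_t$. A plan is feasible exactly when $Y$ is non-decreasing and $D_t\le Y_t\le\beta_t$ for all $t$. Hence the intervals $[Y_{t-1},Y_t]$ with $x_t>0$ form a chronological tiling of the same cost.

Conversely, take a tiling and let $x_t$ be the total length of the tiles of period $t$. Tiles of later periods lie in $[D_t,D]$, so $Y_t\ge D_t$. Tiles of periods up to $t$ lie in $[0,\beta_t]$, so $Y_t\le\beta_t$. If some tile of period $t$ is discounted, then $x_t\ge Q$ and $c_t(x_t)=f_t+p_{2,t}x_t$. If all its tiles are regular, then $c_t(x_t)\le f_t+p_{1,t}x_t$. In both cases a period with $x_t>0$ pays at most the total cost of its tiles.
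\end{proof}

\begin{lemma}[Block structure]\label{lem:blocks}
Some optimal tiling is a sequence of moves between anchors, in which the move from $u$ to $v$ with offer $j$ has the pivot $[u\up\alpha_j,\ v\dn\beta_j]$, of positive length. If prices are non-increasing, or if there are no inventory bounds, then every such pivot ends at $v$.
\end{lemma}
\begin{proof}
Among optimal chronological tilings, take one with the fewest tiles and, subject to that, with the most cut points at anchors. Let $u<v$ be consecutive cut points at anchors. Among the tiles between them, choose as pivot the rightmost one of lowest unit price, and let $j$ be its offer.

Suppose another tile between $u$ and $v$ is longer than its minimum size. Shrink it continuously and lengthen the pivot, translating the tiles in between. The cost does not increase. No window constraint is violated before a moving cut point reaches an anchor. By the choice of the tiling, the shrinking tile cannot vanish and no moving cut point can reach an anchor. So the tile has minimum size $Q$, and it reaches that size. After repeating this, all tiles other than the pivot are discounted and have length $Q$. By optimality, each such tile $[Z,Z+Q]$ costs $W(Z)$.

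If one of these tiles is adjacent to the pivot and lies in $[\alpha_j,\beta_j]$, the pivot can absorb it at no extra cost. This would reduce the number of tiles. The pivot is therefore $[u\up\alpha_j,v\dn\beta_j]$.

Without inventory bounds, $\beta_j=D$ and so $v\dn\beta_j=v$. With non-increasing prices, a tile between the pivot and $v$ would be a discounted tile of the same or a later period. Its price would be at most $p_j$, contrary to the choice of the pivot.
\end{proof}

We fix such a tiling and call its moves \emph{blocks}. When pivots end at anchors, a block from $u$ to $v$ with pivot $[X,v]$ and offer $j$ is called \emph{critical} if
\[
X\ge u+4Q\qquad\text{and}\qquad v<\alpha_j+2Q .
\]
Thus a critical block has a long chain and a short pivot. These are the only blocks for which the two faster algorithms need to know something about the price.

\begin{lemma}[Price intervals]\label{lem:prices}
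Suppose that \textup{(a)} prices are non-increasing, or \textup{(b)} there are no inventory bounds and the original data are integers at most $U$, where $U\ge2$. Then each round can be assigned at most two closed intervals, computable in $O(\log n)$ time after $O(n)$ preprocessing, with the following properties.
\begin{enumerate}
\item If the pivot of a critical block starts in round $i$, its price lies in an interval of round $i$.
\item A number $\sigma$ is interior to at most $\Delta$ of all these intervals. In case \textup{(a)}, $\Delta=4$. In case \textup{(b)}, $\Delta=O(\log(nU))$, provided that $\sigma$ is a fraction with denominator at most $Q$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let a critical block have the pivot $[X,v]$ with offer $j$, where $X$ lies in round $i$. Since $X=u\up\alpha_j>u$, we have $X-Q<\alpha_j\le X$.

\emph{Case (a).} Consider the consecutive periods $t$ whose $\alpha_t$ lies in round $i-1$ or $i$. For $k=1,2$, assign to round $i$ the smallest interval containing their prices $p_{k,t}$, if there are such periods. Property~1 follows at once. If $\sigma$ is interior to the $k$th interval, these periods include the last period of the horizon with $p_{k,t}>\sigma$. This happens for at most two values of $i$.

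\emph{Case (b).} For $i\ge0$ let
\[
w_i=\min\{p_{2,t}+f_t/(4Q):\ \alpha_t\le iQ\}.
\]
This sequence is nonnegative and non-increasing. Assign to each round $i\ge4$ the interval
\[
[\,2w_{i+1}-w_{i-4},\ w_{i-4}\,].
\]

The four tiles before the pivot cover $[X-4Q,X]$, so $i\ge4$. They could be replaced by one tile of cost $4Qw_{i-4}$, so together they cost at most that much. Without inventory bounds $W$ is non-increasing on $[0,D-Q]$. The last of the four tiles is therefore the cheapest, and its unit price is at most $w_{i-4}$.

This tile could be extended over the pivot, whose length $x$ satisfies $0<x<2Q$. Optimality gives $f_j+p_jx\le w_{i-4}x$. Hence $p_j\le w_{i-4}$ and $f_j\le2Q(w_{i-4}-p_j)$. Since $\alpha_j<(i+1)Q$,
\[
w_{i+1}\le p_j+\frac{f_j}{4Q}\le\frac{p_j+w_{i-4}}2 .
\]
This proves Property~1.

If $\sigma$ is interior to the interval of round $i$, then
\[
0<w_{i-4}-\sigma<2w_0\qquad\text{and}\qquad w_{i+1}-\sigma<\tfrac12(w_{i-4}-\sigma).
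\]
So the gap $w_{i-4}-\sigma$ at least halves between any two such rounds that are five or more apart. The gap is at least $1/(4Q^2)$, because $4Qw_{i-4}$ is an integer and $\sigma$ has denominator at most $Q$. As $w_0\le(n+2)U$, there are $O(\log(nU))$ such rounds.

In both cases the intervals are found by binary search on $(\alpha_t)$, using prefix minima in case (b).
\end{proof}

\section{The Algorithm}\label{sec:alg}
\subsection{General Overview}\label{sec:overview}
We keep a label $F(v)$ at each anchor, initially $F(0)=0$ and $F(v)=\infty$ elsewhere. Build a balanced binary tree on the sorted anchors. Identify each node $J$ with the closed interval from its first to its last anchor, and call Algorithm~\ref{alg:main} at the root.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{\textsc{Solve}$(J)$}\label{alg:main}
\If{$J$ contains more than one anchor}{
\textsc{Solve}(left child of $J$)\;
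\textsc{Transfer}$(J)$\;
\textsc{Solve}(right child of $J$)\;
}
\end{algorithm}

The \emph{sources} of $J$ are the anchors of its left child that have finite labels. The \emph{targets} are the anchors of its right child. \textsc{Transfer} must meet two requirements.
\begin{description}
\item[(T1)] It changes a label only by lowering $F(v)$, for a target $v$, to $F(u)$ plus the cost of a move from a source $u$ to $v$.
\item[(T2)] If a block goes from a source $u$ to a target $v$, then afterwards $F(v)$ is at most $F(u)$ plus the cost of that block.
\end{description}

An offer is \emph{local} if an endpoint of its window lies in $J$. Let $N$ be the number of local offers plus the number of anchors in $J$. During a transfer, ``anchor'' means an anchor in $J$. We intersect the local windows with $J$, and we set $W(Z)=M$ whenever $[Z,Z+Q]\not\subseteq J$. These changes do not affect moves inside $J$ or the pivot formula of Lemma~\ref{lem:blocks}. The local windows still have non-decreasing endpoints, which are anchors. Observation~\ref{obs:W} remains true because the endpoints of $J$ are anchors.

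\subsection{Auxiliary procedures}\label{sec:aux}
The lower envelope of $N$ lines can be built in $\Ot(N)$ time and evaluated in $\Ot(1)$ time. In particular, for points $X$ with values $a(X)$, we can then find $\min_X(a(X)-pX)$ for any $p$. The next three lemmas use standard tools and are proved in the Appendix.

\begin{lemma}[Chain costs]\label{lem:chain}
After $\Ot(n)$ global preprocessing and $\Ot(N)$ preprocessing at $J$, the cost of any chain, given by the rounds and residues of its ends, can be computed in $\Ot(1)$ time.
\end{lemma}

\begin{lemma}[Concave costs]\label{lem:concave}
Suppose we are given $\ell\ge0$, a concave function $\varphi$ that can be evaluated in $\Ot(1)$ time, start points $X$ with values $a(X)$, and end points $X'$. Then
\[
\min\{a(X)+\varphi(X'-X):\ X+\ell\le X'\}
\]
can be computed for all $X'$ in $\Ot(z)$ time, where $z$ is the number of points.
\end{lemma}

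\begin{lemma}[One tile]\label{lem:one}
Suppose we are given a set of offers, start points $X$ with values $a(X)$, and end points $X'$. Then the minimum of $a(X)+f_j+p_j(X'-X)$ over all $X$ and $j$ satisfying \eqref{eq:adm} can be computed for all $X'$ in $\Ot(z)$ time, where $z$ is the number of points and offers.
\end{lemma}

\paragraph{Offers that are not local.}
If a block inside $J$ has a non-local offer, its window contains $J$. By Lemma~\ref{lem:blocks} the block is then a single tile. In advance, store each offer at the $O(\log n)$ maximal tree nodes contained in its window. At each node, and for each minimum size $\ell\in\{0,Q\}$, build the lower envelope of the stored lines $f_j+p_jx$.

The minimum of these envelopes over $J$ and its ancestors is a concave function that can be evaluated in $\Ot(1)$ time. Two calls to Lemma~\ref{lem:concave}, one for each $\ell$, therefore handle all such blocks in $\Ot(N)$ time. It remains to treat the local offers.

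\subsection{Transfers for arbitrary prices}

\begin{lemma}\label{lem:batch}
\textsc{Transfer} can be implemented in $\Ot(N^{3/2})$ time.
\end{lemma}
\begin{proof}
We account for every move from a source $u$ to a target $v$ with a local offer $j$ and pivot $[u\up\alpha_j,v\dn\beta_j]$. By Lemma~\ref{lem:blocks} this gives (T2).

\emph{Batches.} Number the local offers in order of their periods. Let $\rho_j$ be $j$ plus the numbers of anchors strictly below each of $\alpha_j$, $\alpha_j+Q$, $\beta_j-Q$ and $\beta_j$. Then $\rho_j$ is increasing and at most $5N$. Offers with the same value of $\lfloor\rho_j/\lceil\sqrt N\rceil\rfloor$ form a batch. There are $O(\sqrt N)$ batches with $O(\sqrt N)$ offers each, and we process one batch in $\Ot(N)$ time.

Let $\alpha^-,\alpha^+$ and $\beta^-,\beta^+$ be the extreme values of $\alpha_j$ and $\beta_j$ in the batch. Mark the anchors in
\begin{equation}\label{eq:marked}
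[\alpha^-,\alpha^+]\ \cup\ [\alpha^-+Q,\alpha^++Q]\ \cup\ [\beta^--Q,\beta^+-Q]\ \cup\ [\beta^-,\beta^+].
\end{equation}
There are $O(\sqrt N)$ marked anchors, and they include all window endpoints of the batch. They define the arcs and cells used below.

\emph{Groups.} For each source put $\hat u=u\up\alpha^-$ and $a(u)=F(u)+C(u,\hat u)$. For each target put $\hat v=v\dn\beta^+$. Discard those for which this point lies outside $[\alpha^-,\beta^+]$, since they admit no move with an offer of the batch.

The sources with $\alpha^++2Q<\hat u<\beta^--2Q$ form the \emph{middle} source group. The other sources are grouped by the cell containing $\hat u$. Targets are grouped in the same way according to $\hat v$.

For a source outside the middle group, either $\hat u<\alpha^-+Q$ or $\hat u=u$. Hence $\hat u$ is a marked anchor or lies in
\[
[\alpha^-,\alpha^-+Q)\ \cup\ (\alpha^+,\alpha^++2Q]\ \cup\ [\beta^--2Q,\beta^-).
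\]
This set is a union of cells, at most five over each arc. So there are $O(\sqrt N)$ source groups, and at most five of the cell groups lie over any one open arc. The same holds for targets, with $(\beta^+-Q,\beta^+]$ as the first interval.

\emph{Groups move rigidly.} For a source group $S$ and an offer $j$ of the batch, we claim that there are numbers $\delta_{Sj}$ and $\gamma_{Sj}$ with
\[
u\up\alpha_j=\hat u+\delta_{Sj},\qquad C(\hat u,u\up\alpha_j)=\gamma_{Sj}\qquad\text{for all }u\in S.
\]
For the middle group both numbers are zero. In a cell group all chains have the same number of steps, because $\alpha_j$ is marked. Let $Z<\tilde Z$ be the starting points of corresponding steps in two of these chains. They lie in one open cell and in $[\alpha^-,\alpha^+]$. An anchor in $[Z,\tilde Z]$ or $[Z+Q,\tilde Z+Q]$ would be marked by \eqref{eq:marked} and yet lie over an open arc, which is impossible. Observation~\ref{obs:W} gives $W(Z)=W(\tilde Z)$, proving the claim.

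For a target group $T$, the steps of the chains from $v\dn\beta_j$ to $\hat v$ end in $[\beta^-,\beta^+]$. The same argument gives numbers with $v\dn\beta_j=\hat v-\delta'_{Tj}$ and $C(v\dn\beta_j,\hat v)=\gamma'_{Tj}$ for all $v\in T$. All $O(N)$ of these numbers are computed from one member of each group, using Lemma~\ref{lem:chain}.

For $u\in S$ and $v\in T$, the move with offer $j$ exists exactly when
\begin{equation}\label{eq:exists}
\hat u+\delta_{Sj}+\ell_j\le\hat v-\delta'_{Tj},
\end{equation}
and it proposes the label
\begin{equation}\label{eq:value}
\big[a(u)+\gamma_{Sj}-p_j(\hat u+\delta_{Sj})\big]+f_j+p_j(\hat v-\delta'_{Tj})+\gamma'_{Tj}+C(\hat v,v).
\end{equation}
The last term depends only on $v$ and is added at the end. We minimize the rest in three passes.

\emph{Pass 1.} Apply Lemma~\ref{lem:one} to the points $\hat u$ with values $a(u)$, the points $\hat v$, and the offers of the batch. This covers all moves with $\delta_{Sj}=\delta'_{Tj}=0$.

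\emph{Pass 2.} Call $(S,j,T)$ \emph{unrestricted} if \eqref{eq:exists} holds for all $u\in S$ and $v\in T$. Build one envelope for each source group. For a fixed $j$, use it to minimize the bracket in \eqref{eq:value} over each $S$. Sort the source groups by the largest value of the left side of \eqref{eq:exists}, and take prefix minima. One binary search for each $T$ now gives the least bracket over all $S$ for which $(S,j,T)$ is unrestricted.

The result is a linear function of $\hat v$, which we store with $T$. This takes $\Ot(\sqrt N)$ time per offer. After all offers are processed, evaluate each target on the envelope of the lines stored with its group.

\emph{Pass 3.} Consider a move missed by the first two passes. If $S$ were the middle group, then $\delta'_{Tj}>0$. Every $v\dn\beta_j$ with $v\in T$ would exceed $\beta^--Q$, so the triple would be unrestricted. Symmetrically, if $T$ were the middle group, every $u\up\alpha_j$ with $u\in S$ would be less than $\alpha^++Q$, with the same conclusion. Thus both are cell groups.

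The left sides of \eqref{eq:exists} then lie in one cell, and so do the right sides. The inequality holds for at least one pair. If the two cells were different, or were the same single point, it would hold for all pairs. So they are the same open cell. In particular $S$ and $T$ lie over the same open arc, \eqref{eq:exists} says $\res u\le\res v$, and the pivot has length $\ell_j+\res v-\res u$.

For each open arc and each of the at most $25$ pairs $(S,T)$ of cell groups over it, let
\[
\varphi_{ST}(x)=\min_j\big\{\gamma_{Sj}+\gamma'_{Tj}+f_j+p_j(\ell_j+x)\big\},
\]
where $j$ ranges over the offers for which the two cells coincide. Skip the pair if there are none. This function is concave. Apply Lemma~\ref{lem:concave} with $\ell=0$ to the residues of $S$, with values $a(u)$, and the residues of $T$. All these calls together involve $O(N)$ lines and $O(N)$ points.

Each pass takes $\Ot(N)$ time and proposes only labels of actual moves, so (T1) also holds.
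\end{proof}

\subsection{Transfers with price intervals}\label{sec:sweep}

\begin{lemma}\label{lem:sweep}
Under either hypothesis of Lemma~\ref{lem:prices}, \textsc{Transfer} can be implemented in $\Ot(\Delta N)$ time.
\end{lemma}
\begin{proof}
Every pivot now ends at an anchor. We compute $\Ot(\Delta N)$ \emph{candidates} for its start. Each is a point $X$ with a value $F(u)+C(u,X)$ for some source $u$. One call to Lemma~\ref{lem:one} on the candidates, the targets and the local offers completes the transfer and satisfies (T1).

\emph{The search tree.} Let $a(X)$ be the least value of $F(u)+C(u,X)$ over sources $u\le X$ with $\res u=\res X$, or $\infty$ if there is none. Chain costs are additive. Hence one scan of the sources of each residue gives $a$ at those sources, and $a(X)$ follows from the last of them not exceeding $X$. So $a(X)$ can be evaluated in $\Ot(1)$ time.

Build a balanced binary tree whose leaves are the distinct residues of sources, in increasing order. For a node $\nu$ and the current round $i$, define
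\[
H_\nu(p)=\min\{a(iQ+r)-pr:\ r\text{ is a leaf below }\nu\}.
\]
Let $\lambda$ and $\mu$ be the left and right children of $\nu$. If both functions are finite, $H_\lambda-H_\mu$ is continuous and piecewise linear with positive slopes. It has a unique zero $\sigma(\nu)$, and
\[
H_\nu(p)=H_\lambda(p)\ \text{ for }p\le\sigma(\nu),\qquad H_\nu(p)=H_\mu(p)\ \text{ for }p\ge\sigma(\nu).
\]
If $H_\mu=\infty$ we put $\sigma(\nu)=+\infty$, and if only $H_\lambda=\infty$ we put $\sigma(\nu)=-\infty$. The tree stores the numbers $\sigma(\nu)$. Any $H_\nu(p)$ is evaluated by one descent to a leaf.

If the stored numbers below $\nu$ are correct, a finite $\sigma(\nu)$ can be computed in $\Ot(1)$ time. Descend from $\lambda$ as if evaluating it at the unknown $\sigma(\nu)$. At a node $\nu'$ with finite $\sigma(\nu')$, the sign of $H_\lambda-H_\mu$ at $\sigma(\nu')$ tells which way to go. Do the same from $\mu$, and intersect the lines of the two leaves reached. For integer data, $\sigma(\nu)$ is thus an integer divided by a difference of two residues. Property~2 of Lemma~\ref{lem:prices} therefore applies to it.

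\emph{The sweep.} Round $i$ is \emph{active} if round $i-1$ or round $i$ contains an anchor. We visit the at most $2N$ active rounds in increasing order, and compute all stored numbers in the first one. The \emph{span} of a node is the closed interval between its smallest and largest residue.

When passing from an active round $i$ to the next one, $i'$, we recompute, bottom up, the nodes whose span contains the residue of an anchor in rounds $i,\dots,i'$. At any other node, no new source appears. By Observation~\ref{obs:W}, all its residues also have the same chain cost from round $i$ to round $i'$. All its finite leaf values shift by one constant, so its stored number remains correct.

Each anchor takes part in at most two passages and lies over $O(\log N)$ spans. The whole sweep therefore computes $O(N\log N)$ numbers $\sigma(\nu)$.

\emph{Reporting minimizers.} The procedure $\textsc{Report}(\nu,[p^-,p^+])$ outputs $iQ+r$ with value $a(iQ+r)$ if $\nu$ is a leaf $r$ and this value is finite. At an inner node it continues in the left child if $p^+\le\sigma(\nu)$, and otherwise in the right child if $p^-\ge\sigma(\nu)$. In the remaining case it \emph{splits}, continuing on the left with $[p^-,\sigma(\nu)]$ and on the right with $[\sigma(\nu),p^+]$.

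If $H_\nu$ is finite, the output contains a minimizer of $H_\nu(p)$ for every $p\in[p^-,p^+]$. The time and output size are $\Ot(1+\text{number of splits})$. To report on a range of residues, we call the procedure on the $O(\log N)$ maximal nodes inside that range.

\emph{The candidates.} We collect the following points.
\begin{enumerate}
\item For each source $u$, the points $X=u,u+Q,u+2Q,u+3Q$, with values $F(u)+C(u,X)$.
\item For each local offer $j$ and each round meeting $[\alpha_j,\alpha_j+Q)$, the points reported on that part of the round for the interval $[p_j,p_j]$. These rounds are active.
\item For each active round $i$, mark the anchors in rounds $i$ and $i+1$. Take the points reported on each resulting arc, for each price interval of round $i$.
\end{enumerate}
The first two items give $\Ot(N)$ points. The third involves $O(N)$ arcs in total. For a fixed round and price interval it visits each node at most once, and it splits there only if $\sigma(\nu)$ is interior to that price interval. By Lemma~\ref{lem:prices}, each of the $O(N\log N)$ computed numbers causes at most $\Delta$ splits. The time and the number of candidates are thus $\Ot(\Delta N)$.

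\emph{Requirement (T2).} Take a block from a source $u$ to a target $v$, with pivot $[X,v]$ and local offer $j$. If $X<u+4Q$, item~1 contains its start. Otherwise $X\in[\alpha_j,\alpha_j+Q)$, and it suffices to find a candidate $\tilde X$ with
\[
a(\tilde X)-p_j\tilde X\le a(X)-p_jX\qquad\text{and}\qquad\alpha_j\le\tilde X\le v-\ell_j .
\]
If $v\ge\alpha_j+2Q$, item~2 provides one.

Otherwise the block is critical, and the round $i$ of $X$ is active. By Lemma~\ref{lem:prices}, item~3 provides a point $\tilde X$ in the cell of $X$ that satisfies the first inequality. Each of $\alpha_j$ and $v-\ell_j$ either lies outside round $i$ or has the residue of a marked anchor. So $\tilde X$ compares with both exactly as $X$ does, which gives the remaining inequalities.
\end{proof}

\subsection{Correctness of the Algorithm}

\begin{theorem}\label{thm:correct}
If every transfer satisfies \textup{(T1)} and \textup{(T2)}, Algorithm~\ref{alg:main} ends with $F(D)=\OPT$.
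\end{theorem}
\begin{proof}
Any two anchors $u<v$ are separated by the children of exactly one node $J$. When $\textsc{Transfer}(J)$ starts, every transfer having $u$ as a target has finished, so $F(u)$ is final. Applying (T2) to the blocks from left to right gives $F(D)\le\OPT$.

By (T1), $F(D)$ is the total cost of a sequence of moves from $0$ to $D$. All costs are nonnegative and $F(D)<M$, so every chain step is an actual tile. Deleting pivots of length zero leaves a tiling of cost at most $F(D)$. Lemma~\ref{lem:tiling} gives $F(D)\ge\OPT$.
\end{proof}

\subsection{Keeping the optimal decisions}\label{sec:recover}
Every minimization above can return a minimizer, so each label can record the move that produced it. Tracing back from $D$ gives at most $2n$ moves. Their chains may have very many steps, and we do not list these. The step function $W$ has $O(n)$ pieces, and we record a best offer on each. The chains are disjoint, so only $O(n)$ pairs of a chain and a piece meet. For each pair, the number of steps starting in the piece follows from rounds and residues. Summing lengths by period, as in Lemma~\ref{lem:tiling}, gives an optimal plan in $\Ot(n)$ time.

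\subsection{Time Complexity Analysis}
At each of the $O(\log n)$ levels of the recursion, an anchor belongs to at most one node and an offer is local to at most two. The sizes $N$ on one level therefore add up to $O(n)$, and the numbers $N^{3/2}$ add up to $O(n^{3/2})$. Combining Lemmas~\ref{lem:batch} and~\ref{lem:sweep} with Theorem~\ref{thm:correct} and Section~\ref{sec:recover} proves the following.

\begin{theorem}\label{thm:time}
An optimal plan for the problem of Section~\ref{sec:model} can be computed deterministically with
\begin{enumerate}
\item $\Ot(n^{3/2})$ operations in general;
\item $\Ot(n)$ operations if prices are non-speculative;
\item $\Ot(n\log U)$ operations if all $B_t=\infty$ and all other data are integers at most $U$, where $U\ge2$.
\end{enumerate}
\end{theorem}

If the data are integers bounded by a polynomial in $n$, every number computed is a ratio of $O(\log n)$-bit integers. The bounds then also hold on a word RAM.

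\section{Reductions from Minimum-Weight Triangle}\label{sec:lower}
Given three $m\times m$ matrices $A^1,A^2,A^3$ with entries in $[0,K]$, where $K\ge1$, the minimum-weight triangle problem asks for
\[
\tau=\min_{r,s,i}\big(A^1_{rs}+A^2_{ri}+A^3_{si}\big).
\]
The graph version is the case in which each matrix is the weight matrix, shifted to be nonnegative, with large entries for non-edges.

We encode $r$ as a range of residues, $s$ as a unit price, and $i$ as a round. A cheap tiling will enter at a residue representing $(r,s)$ and keep that residue until round $i$. There it places one small order, which we call a hop, and then it exits.

\subsection{Common definitions}
We specify an instance by its windows. Suppose $0=\alpha_1\le\dots\le\alpha_{n+1}=D$, $\beta_1\le\dots\le\beta_n=D$, and $\alpha_{t+1}\le\beta_t$ for all $t$. Then $d_t=\alpha_{t+1}-\alpha_t$ and $B_t=\beta_t-\alpha_{t+1}$ produce these windows. If every $\beta_t=D$, we may take $B_t=\infty$.

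We allow negative prices, since adding one constant to all prices changes every cost by the same amount. Periods marked $*$ in the tables have the listed discounted price and a prohibitive regular price. In all other periods the two prices are equal. Windows and $Q$ will be integral, so by Lemma~\ref{lem:blocks} it suffices to consider tilings with integer cut points.

Put
\[
\omega=m(m+1),\quad Q=\omega+1,\quad D=(m+2)Q,\quad L=4K,\quad\Lambda=(2\omega+1)L,\quad\theta=20LmD .
\]
For $r,s,i\in\{1,\dots,m\}$ let
\[
e_r=r(m+1),\quad y_{rs}=e_r-s,\quad a_{rs}=A^1_{rs}+Ls^2+\Lambda(m-r),\quad b_{si}=A^3_{si}+Ls^2 .
\]
The numbers $e_r$ and $y_{rs}$ are distinct integers in $[1,\omega]$, and $y_{rs}<e_{r'}$ exactly when $r\le r'$.

\begin{lemma}\label{lem:square}
For $r\le r'$, define
\[
V=a_{rs}+b_{s'i}-2Ls'(e_{r'}-y_{rs})+\Lambda r'+A^2_{\bar r i},
\]
where $\bar r$ stands throughout for $r$ or throughout for $r'$. The minimum of $V$ over $r\le r'$, $s$, $s'$ and $i$ is $\Lambda m+\tau$.
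\end{lemma}
\begin{proof}
Since $e_{r'}-y_{rs}=(r'-r)(m+1)+s$,
\[
V=\Lambda m+A^1_{rs}+A^2_{\bar ri}+A^3_{s'i}+L(s-s')^2+(r'-r)\big(\Lambda-2Ls'(m+1)\big).
\]
The last factor is at least $L$. If $r\ne r'$ or $s\ne s'$, then $V\ge\Lambda m+L>\Lambda m+\tau$. The other choices give $\Lambda m$ plus the weight of a triangle, and every triangle occurs.
\end{proof}

We use two estimates below. First, $\Lambda m+\tau+(m+1)K\le LmD=\theta/20$. Second, a unit price $-2Ls$ contributes at least $-2LmD=-\theta/10$ to the cost of a tile.

\subsection{Small numbers with inventory bounds}
Let $P=2\theta$ and $G=(m+1)PQ$, and put $A^2_{r,0}=A^2_{r,m+1}=0$. The prohibitive price is $2G$.

\begin{center}\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|l|}\hline
Period&Window&Price&Setup cost\\\hline
entry $(r,s)$&$[0,\ y_{rs}]$&$-P$&$Py_{rs}+a_{rs}$\\
carry$^*$ $(r,i)$, $0\le i\le m$&$[iQ+e_r-m,\ (i+1)Q+e_r-1]$&$P$&$K+A^2_{r,i+1}-A^2_{ri}$\\
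carry$^*$ $(r,i)'$, $0\le i\le m$&$[iQ+e_r,\ (i+1)Q+e_r]$&$P$&$K$\\
hop $(s,i)$, $1\le i\le m$&$[iQ,\ iQ+\omega]$&$-2Ls$&$\theta+b_{si}$\\
exit $r$&$[(m+1)Q+e_r,\ D]$&$-P$&$P(Q-e_r)+\Lambda r$\\\hline
\end{tabular}
\end{center}

List the entries by increasing $y_{rs}$. Then, for $i=0,\dots,m$, list the hops with index $i$, followed by the carries with index $i$ from left to right. Finish with the exits from left to right. In this order both window endpoints are non-decreasing and consecutive windows meet. All setup costs are nonnegative.

\begin{lemma}\label{lem:redA}
The optimum of this instance is $G+\theta+(m+1)K+\Lambda m+\tau$.
\end{lemma}
\begin{proof}
Call a tiling \emph{standard} if it consists of the entry $(r,s)$ on its whole window, $i$ carries of length $Q$, the hop $(s',i)$ on $[iQ+y_{rs},iQ+e_{r'}]$, another $m+1-i$ carries of length $Q$, and the exit $r'$ on its whole window. There is one for each choice of $r\le r'$, $s$, $s'$ and $i$. The position of each carry determines its period, and the setup costs of the carries telescope to $(m+1)K+A^2_{ri}$. The tiling thus costs $G+\theta+(m+1)K+V$. By Lemma~\ref{lem:square}, the best standard tiling has the stated cost, which is at most $G+1.05\,\theta$.

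Now take an optimal tiling with integer cut points. All its tiles have nonnegative cost, so it uses no prohibitive price. For $0\le i\le m$, only carries with index $i$ can cover $[iQ+\omega,(i+1)Q]$. One carry for each $i$ already costs at least $G$ in total.

A further carry, a carry longer than $Q$, or an entry or exit that does not fill its window would add at least $P=2\theta$. Two hops would add at least $1.8\,\theta$. So none of these occurs.

The first tile must be an entry and the last an exit. The entry ends at a residue $y_{rs}$ and the exit starts at a different residue $e_{r'}$. Since carries keep the residue, there is exactly one hop. The tiling is therefore standard.
\end{proof}

\subsection{Large numbers without inventory bounds}
Without inventory bounds an offer never expires. We make old offers useless by letting prices fall geometrically, which is the pattern that the proof of Lemma~\ref{lem:prices}(b) leaves open. Put
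\[
R_i=(2m+3)\,\theta\,(Q+1)^{m-i}\quad(0\le i\le m),\qquad P=QR_0 .
\]
Note that $QR_{i+1}=R_i-R_{i+1}$. The prohibitive price is $P$. All windows end at $D$, and periods are listed by the start of their windows.

\begin{center}\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|l|}\hline
Period&Window start&Price&Setup cost\\\hline
initial&$0$&$R_0$&$0$\\
entry$^*$ $(r,s)$&$y_{rs}$&$R_1$&$R_0(\omega-y_{rs})+a_{rs}$\\
carry$^*$ $i$, $1\le i<m$&$iQ$&$R_{i+1}$&$0$\\
hop $(s,i)$, $1\le i\le m$&$iQ$&$-2Ls$&$R_i-(i+1)\theta+b_{si}$\\
exit $(r,i)$, $1\le i\le m$&$iQ+e_r$&$-P$&$P(D-iQ-e_r-1)+i\theta+\Lambda r+A^2_{ri}$\\\hline
\end{tabular}
\end{center}

\begin{lemma}\label{lem:redB}
The optimum of this instance is $-\theta+\Lambda m+\tau$.
\end{lemma}
\begin{proof}
A \emph{standard} tiling now uses the initial period on $[0,y_{rs}]$, then the entry $(r,s)$ and the carries $1,\dots,i-1$ for $Q$ units each. It continues with the hop $(s',i)$ up to $iQ+e_{r'}$, where $r'\ge r$, and ends with the exit $(r',i)$. Its cost is
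\[
R_0\omega+(R_0-R_i)+\big(R_i-(i+1)\theta\big)+(i\theta-P)+V=-\theta+V .
\]
By Lemma~\ref{lem:square}, the best one has the stated cost, which is at most $-0.95\,\theta$. We show that an optimal tiling with integer cut points is standard, after merging consecutive tiles of the initial period.

\emph{The last tile.} A hop with index $i$ costs at least $R_i-(i+1.1)\theta\ge(m+1.9)\theta$. The only tiles of negative cost are exits that fill their windows, and these cost at least $-P$. So the last tile is such an exit, and all other tiles together cost less than $P$. This excludes prohibitive prices. It also excludes a second exit, which would end at or before $D-2$ and cost at least $P$.

\emph{The first two tiles.} The initial period covers some interval $[0,X]$ with $R_0X<P$, so $X\le\omega$. The next tile must then be an entry $(r,s)$ with $y_{rs}\le X$. Its setup cost brings the total to at least $R_0(\omega+X-y_{rs})$. As $P=R_0(\omega+1)$, we get $X=y_{rs}$, and less than $R_0$ remains to be spent before the last tile. Buying $Q+1$ units at price $R_1$ would cost $R_0$. So the entry has length $Q$, and less than $R_1$ remains.

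\emph{The carries.} Suppose the tiling has reached $iQ+y_{rs}$ and less than $R_i$ remains. The next tile is not the last, since $y_{rs}$ differs from every $e_{r'}$. The initial period, the entries and the earlier carries have unit price at least $R_i$. A hop with a smaller index costs at least $R_{i-1}-(m+1.1)\theta\ge R_i$. So the next tile is carry $i$ or a hop with index $i$. If it is the carry, then as before its length is $Q$ and less than $R_{i+1}$ remains. There is no carry $m$, so a hop $(s',i)$ is eventually taken from $iQ+y_{rs}$.

\emph{The hop.} After it, less than $(i+1.1)\theta$ remains. Another hop costs at least $(m+1.9)\theta$, and any other tile except an exit costs at least $R_m$. So the hop is followed by the last tile, an exit $(r',i')$ with $i'\ge i$. If $i'>i$, the total cost is at least $-\theta+(i'-i)\theta-\theta/10\ge-\theta/10$, which is not optimal. Hence $i'=i$ and the tiling is standard.
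\end{proof}

Both instances have $O(m^2)$ periods. They can be written down with $O(m^2)$ operations, together with the quotients of their anchors by $Q$. Lemmas~\ref{lem:redA} and~\ref{lem:redB} therefore give the following.

\begin{theorem}\label{thm:lower}
Let $\gamma\ge1$.
\begin{enumerate}
\item Suppose the problem of Section~\ref{sec:model} can be solved in $O(n^\gamma)$ time for polynomially bounded integer data. Then minimum-weight triangle with polynomially bounded integer weights can be solved in $O(m^{2\gamma})$ time.
\item Suppose its special case without inventory bounds can be solved with $O(n^\gamma)$ arithmetic operations and comparisons for real data. Then minimum-weight triangle with real weights can be solved with $O(m^{2\gamma})$ such operations.
\end{enumerate}
Both statements hold even if all holding costs are zero.
\end{theorem}

\paragraph{Implications of Theorem~\ref{thm:lower}.}
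Vassilevska Williams and Williams \cite{VW} proved that, for polynomially bounded integer weights, an $O(m^{3-\varepsilon})$ algorithm for detecting a negative triangle yields an $O(m^{3-\varepsilon'})$ algorithm for all-pairs shortest paths, for some $\varepsilon'>0$. Any $\gamma<3/2$ in part~1 thus gives a subcubic algorithm for all-pairs shortest paths as well. Part~2 is consistent with Theorem~\ref{thm:time}(3), because its instances have $\log U=\Omega(m\log m)$.

\section{Conclusion}\label{sec:concl}
For lot sizing with a one-breakpoint all-units discount, setup costs leave the running time near-linear when prices are non-speculative. The same is true when storage is unlimited and the data are polynomially bounded integers. The general problem takes $\Ot(n^{3/2})$ operations, and its exponent is at least half that of minimum-weight triangle.

We have not optimized the logarithmic factors. We do not know whether a subcubic triangle algorithm conversely gives an exponent below $3/2$. We also do not know whether our bounds extend to backlogging, where the cost of a chain step is no longer piecewise constant.

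\appendix
\section{Appendix: The Auxiliary Procedures}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Period $t$ offers the cost $f_t+p_{2,t}Q$ for $Z\in[\alpha_t,\beta_t-Q]$. One sweep with a heap computes the $O(n)$ pieces of $W$, some of which may be single points, and a best offer on each.

At a node $J$, the function $W-M$ has bounded support and changes only at points $z$ for which $z$ or $z+Q$ is an anchor in $J$. It is thus a sum of $O(N)$ terms of the form $c\,[Z\ge z]$ or $c\,[Z>z]$, where brackets denote indicators. Define
\[
\Phi(X)=M\lfloor X/Q\rfloor+\sum_{k\ge1}\big(W(X-kQ)-M\big).
\]
Then $C(X,X')=\Phi(X')-\Phi(X)$. A term with $z\ge X$ contributes nothing to $\Phi(X)$. A term $c\,[Z\ge z]$ with $z<X$ contributes
\[
c\,\big(\lfloor X/Q\rfloor-\lfloor z/Q\rfloor-[\res X<\res z]\big).
\]
A term $c\,[Z>z]$ with $z<X$ contributes the same expression with $\le$ in the indicator. Hence $\Phi(X)$ follows from two prefix sums over $z$ and one weighted two-dimensional range sum over the points $(z,\res z)$. A range tree \cite{CG} gives the stated bounds.
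\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:concave}]
Sort the numbers $X+\ell$ and $X'$ together, placing start points first in ties. A pair is allowed exactly when its start precedes its end. Split the list in half and recurse on both halves. The remaining pairs have their start in the first half and their end in the second, and all of them are allowed.

For $X\le\tilde X$ and $X'\le\tilde X'$, concavity gives
\[
\varphi(\tilde X'-X)+\varphi(X'-\tilde X)\le\varphi(X'-X)+\varphi(\tilde X'-\tilde X).
\]
So the matrix $a(X)+\varphi(X'-X)$ is a Monge matrix once the order of the start points is reversed. All row minima of a Monge matrix can be found with a number of evaluations linear in its numbers of rows and columns \cite{SMAWK}. The recursion uses $O(z\log z)$ evaluations in total.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
Treat the two minimum sizes $\ell$ separately. Add $\ell$ to every start point and every $\alpha_j$, and add $p_j\ell$ to $f_j$. Condition \eqref{eq:adm} becomes $\alpha_j\le X\le X'\le\beta_j$. Build a balanced binary tree on the distinct coordinates of the points. Assign each offer to the $O(\log z)$ maximal nodes inside its window.

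Suppose first that $X$ and $X'$ lie in different nodes assigned to $j$. For each assigned node, query an envelope of its start points for $\min(a(X)-p_jX)$. At each assigned node, let $g$ be the least answer among the assigned nodes to its left, and store the line $g+f_j+p_jX'$ there. Each end point is then evaluated on the envelopes of the lines stored at the nodes containing it.

Suppose next that $X$ and $X'$ lie in the same assigned node. For each node, apply Lemma~\ref{lem:concave} with $\ell=0$ to its points and to $\varphi(x)=\min_j(f_j+p_jx)$, where $j$ ranges over the offers assigned to it. Every point and every offer occurs at $O(\log z)$ nodes, so the total time is $\Ot(z)$.
\end{proof}

\end{document}
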